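# Near-Optimal Generalization Bounds for Matrix Completion Via Factorization Under Arbitrary Monotone Constraints

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We determine the Rademacher complexity of every class of matrix factorizations, clipped to the rating range, whose constraints are monotone in the absolute values of the factors. The answer is an explicit formula. It holds on every sample, up to a logarithmic factor independent of the constraints and of the inner dimension $K$. It is already attained with one factor fixed, and a single learner achieves it for all such classes at once. We also show that non-negativity of the factors can lower the complexity by a factor $K^{1/4}$ and, up to logarithms, never by more.

**key words:** matrix completion, non-negative matrix factorization, Rademacher complexity, minimax risk, online learning

## 1. Introduction

A recommender system observes $T$ entries of an $N\times M$ user-item rating matrix and has to predict the others. The usual method fits a product $UV^\top$, with $U\in\mathbb R^{N\times K}$ and $V\in\mathbb R^{M\times K}$, and clips its entries to the rating range, which we take to be $[-1,1]$. How well this generalizes depends on the constraints placed on $U$ and $V$. So far each constraint has needed its own analysis.

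Moridomi, Hatano and Takimoto [1] studied the constraints
$$\|U_{i,:}\|_1\le 1,\qquad \|V_{j,:}\|_\infty\le B. \tag{1}$$
They bounded the Rademacher complexity by $O(B\sqrt{(MK+N\log K)/T})$ and constructed a sample on which this is tight. Their aim was to explain the success of non-negative matrix factorization (NMF), but their bound turned out to be the same for signed factors. They left two questions. What is the right bound under other constraints? Does non-negativity itself help?

We answer both questions for the following classes.

**Monotone constraints:** A family $\mathcal F$ of pairs $(U,V)$ is *monotone* if $(U,V)\in\mathcal F$, $|U'|\le|U|$ and $|V'|\le|V|$ (entrywise) imply $(U',V')\in\mathcal F$. Bounds on the rank, on Frobenius norms, on weighted or mixed $L_p$ norms, and on sparsity all define monotone families. So do all their unions and intersections. The constraints may couple the two factors, and the inner dimension may be unbounded. We write $\mathcal X(\mathcal F)$ for the class of clipped products.

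**Non-negativity:** The family $\mathcal F_+$ consists of the pairs in $\mathcal F$ with $U,V\ge0$.

We assign to a factorization and a sample $S$ an explicit number $\Gamma_S(U,V)$, its *capacity*, defined in (3) below. Let $\Gamma_S(\mathcal F)$ be its supremum over $\mathcal F$. Our main result is that, for every monotone family and every sample, the Rademacher complexity satisfies
$$\frac{\Gamma_S(\mathcal F)}{100\,T}\le \hat R_S(\mathcal X(\mathcal F))\le C\lambda^{3/2}\,\frac{\Gamma_S(\mathcal F)}{T},\qquad \lambda=\ln\big(2(N+M)T\big). \tag{2}$$

The lower bound holds with one factor fixed. Thus learning both factors is, up to logarithms, no harder than the harder of the two linear problems. The upper bound is achieved by one learner that is told nothing about $\mathcal F$. This learner is nearly minimax optimal for all monotone families simultaneously.

For the second question, we prove that passing from $\mathcal F$ to $\mathcal F_+$ divides the complexity by at most $K^{1/4}$, up to logarithms. The constraints (1) attain this limit. For $1\le B\le\sqrt K$ and sufficiently many users and items, they need about $B$ observations per user with non-negative factors, and about $B^2$ with signed factors. Under Frobenius constraints there is no worst-case gain.

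The proofs rest on two tools. The first is a sampling scheme that sparsifies both factors at once. The second is a diagonal rescaling that converts capacity into a lower bound, even when the rank-one terms are huge and cancel one another.

Our results are statistical: the learner is not computationally efficient. For a particular class, a specialized analysis may also give better logarithmic factors than (2).

## 2. Related Work

Srebro, Alon and Jaakkola [2] treat the rank constraint by counting sign patterns. Srebro and Shraibman [3] analyze the max norm and the trace norm, and Shamir and Shalev-Shwartz [4] give distribution-free trace norm bounds for bounded losses. Further results cover weighted trace norms [5], local max norms [6], sparse factors [7] and online prediction [8]. To our knowledge, no earlier result treats general constraints or gives matching bounds for them on each sample.

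For $K=1$ and without clipping, our problem concerns the norm of a random matrix with a variance profile. The constant profile is covered by Chevet's inequality [9]. Adamczak et al. [10] treat general profiles between $\ell_p$ spaces up to logarithms, with sharper results in [11], [12]. Here we must handle jointly constrained factors of any width, as well as the non-linearity of clipping. Maurer's chain rule [13] gives general upper bounds for composite classes. The closest analogue of (2) is in sequence estimation, where an orthosymmetric set is nearly as easy as its hardest sub-rectangle [14], [15].

Non-negativity is known to act as a regularizer in linear regression [16]. For NMF, there are bounds with fully observed data vectors [17] and asymptotic Bayesian results [18]. These do not give a finite-sample comparison of signed and non-negative completion under the same constraints.

We borrow several ideas. Lemma 1 follows [2]. Lemma 2 combines Maurey's method [19] with coordinated sampling [20]. The learner chains copies of the Prod algorithm [21], in the spirit of [22]. The lower bound uses a variant of matrix scaling [23] and a product of Salem and Zygmund [24].

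## 3. Preliminaries

We write $[N]=\{1,\dots,N\}$ and $\mathrm{cl}(x)=\max\{-1,\min\{1,x\}\}$, applied entrywise to matrices. The letters $C$ and $c$ denote positive absolute constants whose values may change.

### 3.1 Problem Setting

An example is an entry $e\in[N]\times[M]$ together with a rating $y\in[-1,1]$. The learner receives $T$ independent examples from an unknown distribution $D$. The loss $\ell(x,y)$ is bounded and $L$-Lipschitz in $x\in[-1,1]$, and the risk of a matrix $X$ is $\ell_D(X)=\mathbb E\,\ell(X_e,y)$.

Let $S=(e_1,\dots,e_T)$ be the sequence of sampled entries. Let $T_e$, or $T_{ij}$, be the number of occurrences of $e=(i,j)$, and put $\|X\|_S^2=\sum_eT_eX_e^2$.

A *line* is a row or a column. For a line $w$, let $E_w$ be the set of its entries with $T_e>0$, and let $T_w=\sum_{e\in E_w}T_e$.

### 3.2 Deriving Generalization Bounds

Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs and $Z_e=\sum_{t:e_t=e}\sigma_t$. The Rademacher complexity of a class $\mathcal X$ is
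$$\hat R_S(\mathcal X)=\frac1T\,\mathbb E\sup_{X\in\mathcal X}\sum_eZ_eX_e .$$
By Jensen's inequality, deleting sample points cannot increase $T\hat R_S$.

**Theorem 1** ([25]). *With probability at least $1-\delta$, the risk of every $X\in\mathcal X$ exceeds its average loss on the sample by at most $2L\hat R_S(\mathcal X)+O(\sqrt{\ln(2/\delta)/T})$.*

We use five further standard facts. In them, $\mathcal X$ has entries in $[-1,1]$, and $\mathcal N(u)$ is its covering number at radius $u$ for $\|\cdot\|_S/\sqrt T$. A set $\Omega$ of entries is *$\kappa$-shattered* if there are levels $z_e$ such that, for every $s\in\{\pm1\}^\Omega$, some $X\in\mathcal X$ has $s_e(X_e-z_e)\ge\kappa$ on $\Omega$. Let $m_\kappa$ be the largest size of a $\kappa$-shattered set of sampled entries.

- **(F1)** [26] $\mathbb E|\sum_ta_t\sigma_t|\ge\|a\|_2/\sqrt2$.
- **(F2)** [27] Any $s$ real polynomials of degree at most two in $r$ variables realize at most $(44s)^r$ sign vectors in $\{-,0,+\}^s$.
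- **(F3)** [28] $\hat R_S(\mathcal X)\le 4/T+12\,T^{-1/2}\int_{1/T}^1\sqrt{\ln\mathcal N(u)}\,du$.
- **(F4)** [29] $\ln\mathcal N(u)\le C\,m_{cu}\ln(2/u)$ for $0<u<1$.
- **(F5)** [30] Let $1\le m\le T$. For every learner of binary labels on $m$ points from $T$ examples, there is a distribution under which its expected error exceeds that of the best labeling by at least $c\sqrt{m/T}$.

## 4. Generalization Bounds for Arbitrary Factorizations

In this section we prove the upper bound in (2). It does not require monotonicity.

### 4.1 The Capacity of a Factorization

For a pair $(U,V)$ and a set $F$ of entries, let
$$r_k(F)=\Big(\sum_{(i,j)\in F}T_{ij}U_{ik}^2V_{jk}^2\Big)^{1/2}.$$
For a line $w$ and $\theta>0$, define
$$\gamma_w(\theta)=\min_{F\subseteq E_w}\Big[\sum_k\min\{\theta,r_k(F)\}+\sum_{e\in E_w\setminus F}\min\{\theta,T_e/\theta\}\Big],$$
$$\Gamma_w=\max_{\theta>0}\gamma_w(\theta),\qquad \Gamma_S(U,V)=\sum_w\Gamma_w. \tag{3}$$

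The ratio $\gamma_w(\theta)/\theta$ counts the parameters of line $w$ that matter at resolution $\theta$. A parameter whose effect on the sample has norm $r$ counts as $\min\{1,r/\theta\}$, and entries may be set aside at a price.

The choices $F=E_w$ and $F=\emptyset$ give
$$\gamma_w(\theta)\le\min\{K\theta,T_w/\theta\}. \tag{4}$$
Since $\gamma_w$ is continuous, the maximum in (3) exists. Moreover,
$$\Gamma_S(U,V)\le\Lambda_S(U,V):=\sum_w\sum_kr_k(E_w), \tag{5}$$
with equality when $\Gamma_S(U,V)<1$. Indeed, $\gamma_w(1)<1$ forces $F=E_w$ and $r_k(E_w)<1$ for all $k$.

A *chain* of length $s$ is a sequence of distinct lines $w_1,\dots,w_s$, each carrying two reals $a_p,b_p$. It defines a matrix as follows. If $p<q$ and the lines $w_p,w_q$ cross, the entry at the crossing is $a_pb_q$. All other entries are zero.

A *sketch* is a sum of such matrices, and its *size* is the total length of its chains. Let $\mathcal G_m$ consist of the sketches of size at most $m$, clipped and then rounded toward zero to multiples of $1/T$. In particular, $\mathcal G_0=\{0\}$.

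**Lemma 1.** $\ln|\mathcal G_m|\le Cm\lambda$.

*Proof.* The lines and their division into chains can be chosen in at most $(2N+2M+1)^m$ ways. For each choice, the entries $Y_e$ are quadratic polynomials in at most $2m$ variables. The rounded matrix is determined by the signs of the $NM(2T+1)$ polynomials $Y_e-l/T$, $|l|\le T$. Apply (F2). □

The next lemma removes all dependence on the inner dimension.

**Lemma 2.** *Let $\theta>0$ and $\gamma=\sum_w\gamma_w(\theta)$. There is a sketch $Y$ of size at most $2\gamma/\theta$ such that*
$$\|\mathrm{cl}(Y)-\mathrm{cl}(UV^\top)\|_S^2\le4\theta\gamma .$$

*Proof.* Let $F_w$ attain the minimum in $\gamma_w(\theta)$, and put
$$p_{wk}=\min\{1,r_k(F_w)/\theta\},\qquad A=\sum_{w,k}p_{wk},\qquad A'=\sum_w\sum_{e\in E_w\setminus F_w}\min\{1,T_e/\theta^2\}.$$
Then $A+A'=\gamma/\theta$. Call a sampled entry *regular* if it belongs to $F_w$ for both lines $w$ through it. Let $a_{wk}=U_{ik}$ if $w$ is row $i$, and $a_{wk}=V_{jk}$ if $w$ is column $j$.

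For each $k$, draw an independent uniform $\xi_k\in(0,1]$. Form a chain from the lines with $p_{wk}\ge\xi_k$, in non-increasing order of $p_{wk}$. Line $w$ carries the numbers $a_{wk}$ and $a_{wk}/p_{wk}$. The sum $Y$ of these chains has expected size $A$.

Consider a regular entry $(i,j)$. If $U_{ik}V_{jk}=0$, chain $k$ contributes nothing there. Otherwise both lines through the entry have $p_{wk}>0$. Let $w$ be the one with the smaller value. Then chain $k$ contributes $U_{ik}V_{jk}/p_{wk}$ with probability $p_{wk}$, and zero otherwise. Hence $Y$ is unbiased on regular entries.

The chains are independent. Charging each variance to this line $w$ gives
$$\mathbb E\sum_{e\text{ regular}}T_e(Y-UV^\top)_e^2\le\sum_{w,k:\,0<p_{wk}<1}\frac{r_k(F_w)^2}{p_{wk}}\le\theta^2A .$$
The size plus $\theta^{-2}$ times this error has mean at most $2A$. So some outcome has size at most $2A$ and error at most $2\theta^2A$. Clipping does not increase the error.

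At most $A'$ irregular entries have $T_e\ge\theta^2$. Correct each of them exactly by adding a chain of length two. After clipping, the other irregular entries contribute error at most $\sum4T_e\le4\theta^2A'$. □

### 4.2 One Learner for All Constraints

We construct the learner online. In round $t$ it chooses a matrix, after which an entry $e_t$ and a loss are revealed. We first record a form of the Prod algorithm [21].

**Lemma 3.** *Let $\pi$ be a distribution on a finite set of matrices, and let $\eta>0$. There is an online rule choosing matrices $h_t$ such that, for all entries $e_t$, all $g_t\in[-1,1]$ and all $f$ in the set,*
$$\sum_tg_t(h_t-f)_{e_t}\le\frac1\eta\ln\frac1{\pi(f)}+2\eta\|f\|_S^2 .$$

*Proof.* Let $\bar f$ be $f$ truncated to $[-1/(2\eta),1/(2\eta)]$. Give $f$ the weight $\pi(f)\prod_{s<t}(1-\eta g_s\bar f_{e_s})$, and let $h_t$ be the weighted mean of the matrices $\bar f$.

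Round $t$ multiplies the total weight by $1-\eta g_t(h_t)_{e_t}\le\exp(-\eta g_t(h_t)_{e_t})$. Compare the final total with the weight of $f$, using $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$. This gives
$$\sum_tg_t(h_t-\bar f)_{e_t}\le\eta^{-1}\ln(1/\pi(f))+\eta\|f\|_S^2.$$
Finally, $|f_e-\bar f_e|\le\eta f_e^2/2$. □

**Theorem 2.** *There is an online learner, depending only on $N,M,T,L$, whose matrices $\hat X_t\in[-1,1]^{N\times M}$ have the following property. For every sequence $S$, all convex $L$-Lipschitz losses $\ell_t$ on $[-1,1]$, and every pair $(U,V)$ of any inner dimension,*
$$\sum_t\ell_t\big((\hat X_t)_{e_t}\big)-\sum_t\ell_t\big(\mathrm{cl}(UV^\top)_{e_t}\big)\le CL\lambda^{3/2}\big(\Gamma_S(U,V)+1\big).$$

*Proof.* Put $\theta_l=2^l/T$, and let $J$ be the first index with $\theta_J>2\sqrt T$. Then $J\le C\lambda$ and $\theta_J\le4\sqrt T$.

Let $\pi$ give mass $1-1/(2T)$ to the zero matrix and, for each $m\ge1$, spread mass $2^{-m}/(2T)$ uniformly over $\mathcal G_m-\mathcal G_m$. All these matrices lie in one finite grid. By Lemma 1,
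$$\ln(1/\pi(f))\le Cm\lambda+1/T\qquad(f\in\mathcal G_m-\mathcal G_m,\ m\ge0). \tag{6}$$

For $l=1,\dots,J$, run Lemma 3 with $\eta_l=\sqrt\lambda/\theta_l$. Let $h_t$ be the sum of the $J$ outputs, and play $\hat X_t=\mathrm{cl}(h_t)$. The function
$$\tilde\ell_t(x)=\ell_t(\mathrm{cl}\,x)+L|x-\mathrm{cl}\,x|$$
is convex and $L$-Lipschitz on $\mathbb R$. All copies receive the same $g_t$, a subgradient of $\tilde\ell_t/L$ at $(h_t)_{e_t}$. With $X=\mathrm{cl}(UV^\top)$, the regret is then at most $L\sum_tg_t(h_t-X)_{e_t}$.

Write $G=\Gamma_S(U,V)+1$. Let $Y^l$ be the clipped and rounded sketch given by Lemma 2 at scale $\theta_l$. Then
$$\|Y^l-X\|_S\le2\sqrt{\theta_lG}+T^{-1/2}\le3\sqrt{\theta_lG}.$$
By (4), the last sketch has size at most $4T/\theta_J^2<1$, so $Y^J=0$. Thus the differences $f^l=Y^{l-1}-Y^l$ sum to $Y^0$. They satisfy $\|f^l\|_S^2\le36\theta_lG$ and belong to $\mathcal G_m-\mathcal G_m$ with $m=\lfloor4G/\theta_l\rfloor$.

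By Lemma 3 and (6), the linear regret of copy $l$ against $f^l$ is at most
$$\frac{\theta_l}{\sqrt\lambda}\Big(\frac{4CG\lambda}{\theta_l}+\frac1T\Big)+72\sqrt\lambda\,G=O(\sqrt\lambda\,G).$$
Sum over $l$, and add the remainder $\sum_t|(Y^0-X)_{e_t}|\le\sqrt T\,\|Y^0-X\|_S\le3G$. □

**Corollary 3.** *The upper bound in (2) holds for every family $\mathcal F$. Moreover, for a convex loss, the average $\bar X$ of the matrices $\hat X_t$ satisfies*
$$\mathbb E\,\ell_D(\bar X)\le\inf_{U,V}\Big[\ell_D(\mathrm{cl}(UV^\top))+CL\lambda^{3/2}\,\frac{\mathbb E\,\Gamma_S(U,V)+1}{T}\Big]. \tag{7}$$

*Proof.* The matrix $\hat X_t$ is independent of example $t$. Taking expectations in Theorem 2 and using convexity gives (7).

Next take $\ell_t(x)=-\sigma_tx$. The learner's expected loss is zero, so
$$T\hat R_S(\mathcal X(\mathcal F))\le C\lambda^{3/2}(\Gamma_S(\mathcal F)+1).$$
This suffices unless $\epsilon=\Gamma_S(\mathcal F)<1$. In that case $\Lambda_S\le\epsilon$ throughout $\mathcal F$, by the equality case of (5). Every sampled entry of $UV^\top$ is bounded in absolute value by $\Lambda_S(U,V)$, which settles the case $\epsilon=0$. Otherwise divide every $U$ by $\epsilon$. The new family has capacity at most one, and neither family is clipped on $S$. Apply the last display to the new family and scale back. □

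### 4.3 Particular Constraints

We illustrate how (3) is evaluated.

**Rank.** By (4), $\Gamma_w\le\sqrt{KT_w}$. Hence $\Gamma_S\le\sqrt{2K(N+M)T}$, in agreement with [2].

**$L_p$ and $L_q$ constraints.** Suppose that $\|U_{i,:}\|_p\le1$ and $\|V_{j,:}\|_q\le B$, where $1\le p\le2$ and $1/p+1/q=1$. By Hölder's inequality and the triangle inequality in $L_{q/2}$, a row contributes at most $B\sqrt{T_w}$ to (5). Since $\|\cdot\|_2\le\|\cdot\|_p\le K^{1/p-1/2}\|\cdot\|_2$, a column contributes at most $BK^{1/p-1/2}\sqrt{T_w}$. Therefore
$$\Gamma_S\le B\sqrt{NT}+BK^{1/p-1/2}\sqrt{MT}.$$
This interpolates between the class (1) and the max norm ball.

**Frobenius constraints.** Suppose that $\|U\|_F\|V\|_F\le\tau$, with $N\ge M$ and $\tau\ge\sqrt N$. Set aside the entries with $T_e>t$. Each costs at most $\sqrt{T_e}$ in each of its two lines. Applying Cauchy–Schwarz to the remaining terms gives
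$$\Gamma_S\le2T/\sqrt t+2\tau\sqrt{tN}.$$
Setting aside all entries gives $\Gamma_S\le2\sqrt{NMT}$. Optimizing $t$ and including the rank bound, we obtain
$$\Gamma_S=O(\sqrt{NmT}),\qquad m=\min\{K,M,\lfloor\tau/\sqrt N\rfloor\}, \tag{8}$$
in agreement with [2], [4].

## 5. A Matching Lower Bound on Every Sample

We first rescale the terms in a row so that they are small, while retaining a constant fraction of its capacity.

**Lemma 4.** *Fix a row $i$, and let $j$ range over the columns with $T_{ij}>0$. There are $\alpha_j,\beta_k\in(0,1]$ such that the quantities*
$$q_{jk}=\alpha_j\beta_k|U_{ik}V_{jk}|,\qquad \rho_k=\Big(\sum_jT_{ij}q_{jk}^2\Big)^{1/2},\qquad \mu_{jk}=\frac{\sqrt{T_{ij}}\,q_{jk}}{\rho_k},$$
*with $0/0=0$, satisfy*
$$\sum_kq_{jk}^2\le1,\qquad\sum_kq_{jk}\mu_{jk}\le1\qquad\text{for all }j, \tag{9}$$
$$\sum_{j,k}\sqrt{T_{ij}}\,q_{jk}\mu_{jk}=\sum_k\rho_k\ge\Gamma_i/2. \tag{10}$$

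*Proof.* Indices with $r_k(E_i)=0$ can be given $\beta_k=1$ and ignored. Choose $\theta$ with $\gamma_i(\theta)=\Gamma_i$, and put $h_j=\min\{\theta,T_{ij}/\theta\}$. Minimize
$$\sum_k\rho_k-\sum_jh_j\ln\alpha_j-\theta\sum_k\ln\beta_k$$
over $\alpha_j,\beta_k\in(0,1]$. The function is smooth and tends to infinity when a variable tends to zero, so a minimizer exists.

Let $g_j=\sum_kT_{ij}q_{jk}^2/\rho_k$. The derivatives with respect to $\ln\beta_k$ and $\ln\alpha_j$ are $\rho_k-\theta$ and $g_j-h_j$. Hence, at the minimizer,

- $\rho_k\le\theta$, with equality if $\beta_k<1$;
- $g_j\le h_j$, with equality if $\alpha_j<1$.

It follows that $\sum_kq_{jk}^2\le\theta g_j/T_{ij}\le1$. Since $h_j\le\sqrt{T_{ij}}$, we also have $\sum_kq_{jk}\mu_{jk}=g_j/\sqrt{T_{ij}}\le1$. This proves (9).

Now take $F=\{(i,j):\alpha_j=1\}$. If $\beta_k=1$, then $r_k(F)\le\rho_k$, and otherwise $\rho_k=\theta$. Therefore
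$$\gamma_i(\theta)\le\sum_k\rho_k+\sum_{j:\alpha_j<1}g_j\le2\sum_k\rho_k,$$
because $\sum_jg_j=\sum_k\rho_k$. □

The numbers $\alpha_j$ depend on the row, so they cannot be absorbed into $V$. The next lemma shows that omitting them does no harm.

**Lemma 5.** *Let $\zeta_k$ be independent, each uniform on $[0,1]$ with probability $\pi_k$ and uniform on $[-1,1]$ otherwise. Let $q_k\ge0$ satisfy $\sum_kq_k^2\le1$ and $\nu:=\sum_kq_k\pi_k\le1$. Then, for all $t\ge1$,*
$$\mathbb E\,\mathrm{cl}\Big(t\sum_kq_k\zeta_k\Big)\ge\nu/8 .$$

*Proof.* We may assume $q\ne0$. Condition on the set $I$ of variables drawn from $[0,1]$. The sum equals $\Delta+Y$, where $\Delta=\frac12\sum_{k\in I}q_k$ and $Y$ is a sum of independent centered uniform variables. Thus $Y$ has a symmetric log-concave density and variance at most $1/3$.

The density $p$ of $\Delta+Y$ consequently satisfies $p(x)\ge p(-x)$ for $x\ge0$. So the conditional expectation
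$$\int_0^\infty\min\{1,tx\}\,(p(x)-p(-x))\,dx$$
is non-decreasing in $t$. At $t=1/2$, differentiating with respect to the shift shows that it equals
$$\frac12\int_0^\Delta\Pr(|x+Y|<2)\,dx\ge\frac12\min\{\Delta,1\}\Pr(|Y|<1)\ge\frac13\Big(\Delta-\frac{\Delta^2}4\Big).$$
Finally, $\mathbb E\Delta=\nu/2$ and $\mathbb E\Delta^2\le\nu^2/4+\frac14\sum_kq_k^2\pi_k\le\nu/2$. □

**Theorem 4.** *For every $(U,V)$ and $S$, there is a matrix $V'$ with $|V'|\le|V|$ such that $\mathcal Z=\{U'V'^\top:|U'|\le|U|\}$ satisfies*
$$T\hat R_S(\mathrm{cl}\,\mathcal Z)\ge\frac1{50}\sum_{\text{rows }i}\Gamma_i .$$
*The same holds with the two factors exchanged. Consequently, (2) holds for every monotone family.*

*Proof.* Let $V'_{jk}=|V_{jk}|\,\xi_{jk}\omega_{jk}$, where the $\xi_{jk}$ are uniform signs and the $\omega_{jk}$ are uniform on $[0,1]$. All are independent of one another and of $\sigma$. Write $Z_{ij}=|Z_{ij}|s_{ij}$, choosing the sign at random when $Z_{ij}=0$. The signs $s_{ij}$ are independent of the magnitudes.

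We choose $U'$ row by row. Fix $i$ and apply Lemma 4. The variables $\chi_{jk}=s_{ij}\xi_{jk}$ are independent uniform signs. Put
$$\phi_k=\frac12\,\mathrm{Im}\prod_j\big(1+\sqrt{-1}\,\mu_{jk}\chi_{jk}\big).$$
Since $\sum_j\mu_{jk}^2\le1$, we have $|\phi_k|\le\frac12\exp(1/2)<1$. Using fresh independent randomness, draw signs $\varepsilon_k$ with conditional means $\phi_k$. Expanding the product gives $\mathbb E\,\varepsilon_k\chi_{jk}=\mu_{jk}/2$.

Set $U'_{ik}=\beta_k|U_{ik}|\varepsilon_k$. For fixed $j$,
$$s_{ij}(U'V'^\top)_{ij}=\frac1{\alpha_j}\sum_kq_{jk}\zeta_k,\qquad\zeta_k=\varepsilon_k\chi_{jk}\omega_{jk}.$$
The $\zeta_k$ are independent of one another and of $|Z_{ij}|$. They have the law in Lemma 5 with $\pi_k=\mu_{jk}/2$. By (9), Lemma 5 and (F1),
$$\mathbb E\,Z_{ij}\,\mathrm{cl}(U'V'^\top)_{ij}\ge\sqrt{T_{ij}/2}\cdot\frac1{16}\sum_kq_{jk}\mu_{jk}.$$

Summing and using (10) gives at least $\sum_i\Gamma_i/(32\sqrt2)$. The supremum over $U'$ dominates our randomized choice. Since $V'$ is independent of $\sigma$, some realization of $V'$ satisfies the claim.

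Either the rows or the columns carry half of $\Gamma_S(U,V)$, which gives the lower bound in (2). □

Monotonicity cannot be dropped, even for convex symmetric constraints. Reserve a block of $N$ inner coordinates for each sign matrix $W$. Let $U_W$ and $V_W$ equal $I$ and $W^\top$ on that block and vanish elsewhere. Constrain $U$ and $V$ to the absolutely convex hulls of the $U_W$ and of the $V_W$, and sample each entry once. The class contains all sign matrices, so its complexity is $1$. With either factor fixed, the complexity is at most $T^{-1/2}$.

Theorem 4 also limits all learners. Let $\mathcal E_T(\mathcal F)$ be the minimax expected excess risk over $\mathcal X(\mathcal F)$ for the absolute loss, where $D$ ranges over all distributions. Let $\Gamma^*=\max_{|S|=T}\Gamma_S(\mathcal F)$.

**Corollary 5.** *For every monotone family,*
$$c\lambda^{-3/2}\,\frac{\Gamma^*-400}{T}\le\mathcal E_T(\mathcal F)\le C\lambda^{3/2}\,\frac{\Gamma^*+1}{T}.$$
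*The upper bound is attained by the same learner for all $\mathcal F$.*

*Proof.* The upper bound follows from (7). For the lower bound, fix $S$ and $(U,V)\in\mathcal F$, and take $\mathcal Z$ from the better side of Theorem 4. Facts (F3) and (F4), applied to $\mathrm{cl}\,\mathcal Z$, give
$$\frac{\Gamma_S(U,V)}{100\,T}\le\frac4T+C\lambda^{3/2}\sup_{0<\kappa\le1}\kappa\sqrt{m_\kappa/T}.$$

A set that is $\kappa$-shattered by $\mathrm{cl}\,\mathcal Z$ is also $\kappa$-shattered by $\mathcal Z$. Since $\mathcal Z$ is convex and symmetric, its restriction to that set contains the cube $[-\kappa,\kappa]^{m_\kappa}$.

For ratings $\pm\kappa$, we may assume that predictions lie in $[-\kappa,\kappa]$. The absolute loss is then $2\kappa$ times the error of a randomized classifier. Hence (F5) gives $\mathcal E_T(\mathcal F)\ge c\kappa\sqrt{m_\kappa/T}$. □

## 6. The Effect of Non-Negativity

If $\mathcal F$ is monotone, each of its products is a signed sum of four products from $\mathcal F_+$. Without clipping, the two Rademacher complexities therefore differ by a factor of at most four. This is why the analysis in [1] could not separate them. With bounded ratings the situation changes, because large signed terms can cancel while large non-negative terms saturate the prediction.

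### 6.1 A Limit on the Gain

**Theorem 6.** *Let $\mathcal F$ be monotone with inner dimension at most $K$. Suppose that $|U_{ik}V_{jk}|\le H$ throughout $\mathcal F$, where $H\ge1$. Then, on every sample,*
$$T\hat R_S(\mathcal X(\mathcal F_+))\ge\frac{c\,(\Gamma_S(\mathcal F)-8)}{K^{1/4}\ln^3(2HKT)}.$$
*In particular,*
$$\hat R_S(\mathcal X(\mathcal F))\le CK^{1/4}\lambda^{3/2}\ln^3(2HKT)\big(\hat R_S(\mathcal X(\mathcal F_+))+1/T\big).$$

*Proof.* Take $(U,V)\in\mathcal F$ with capacity $\Gamma>8$. We may assume that $U,V\ge0$ and that the rows carry half of $\Gamma$. Apply Lemma 4 to every row, adding the index $i$ to its notation. Give the triple $(i,j,k)$ the weight $\sqrt{T_{ij}}\,q_{ijk}\mu_{ijk}$. By (10), the total weight is at least $\Gamma/4$.

First we make the scalings of different rows compatible. Put
$$v_{ik}=\Big(\sum_jT_{ij}\alpha_{ij}^2V_{jk}^2\Big)^{1/2},\qquad\bar V_k=\max_jV_{jk},\qquad\epsilon=\frac1{HKT}.$$
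Ignore the pairs with $\rho_{ik}=0$. For the others,
$$\mu_{ijk}=\sqrt{T_{ij}}\,\alpha_{ij}V_{jk}/v_{ik}. \tag{11}$$

Triples with $\alpha_{ij}\le\epsilon$ have total weight at most $TK\epsilon H=1$. A pair with $v_{ik}\le\epsilon\bar V_k$ carries weight $\rho_{ik}=\beta_{ik}U_{ik}v_{ik}\le\epsilon H$, so these pairs also carry at most $1$ in total. Discard both kinds.

Each of $\alpha_{ij}$, $T_{ij}$ and $v_{ik}/\bar V_k$ now ranges over $O(\ln(2HKT))$ dyadic intervals. By pigeonholing, choose a set $A$ of entries on which $\alpha_{ij}\in(\alpha/2,\alpha]$ for some $\alpha\le1$, and on which $T_{ij}$ varies by a factor of at most two. Then, for each $k$, choose a set $I_k$ of rows on which $v_{ik}$ varies by a factor of at most two. Call a triple *retained* if $(i,j)\in A$ and $i\in I_k$. These choices can be made so that the retained weight is
$$W\ge c(\Gamma-8)/\ln^3(2HKT).$$

Let $p_{jk}$ be the maximum of $K^{-1/2}$ and of the values $\mu_{ijk}$ over retained triples with these $j,k$. By (11), those values differ by a factor of at most six. So every retained triple satisfies
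$$\max\{\mu_{ijk},K^{-1/2}\}\le p_{jk}\le6\mu_{ijk}+K^{-1/2}. \tag{12}$$

Next we sparsify $V$. Draw independent Bernoulli variables $\delta_{jk}$ with means $p_{jk}$, and set
$$V'_{jk}=\delta_{jk}V_{jk},\qquad U'_{ik}=\tfrac1{64}\,\alpha\beta_{ik}U_{ik}\,\mathbf 1[i\in I_k].$$
For retained triples, $U'_{ik}V'_{jk}$ lies between $q_{ijk}\delta_{jk}/64$ and $q_{ijk}\delta_{jk}/32$. For these triples, define also
$$z_{ijk}=K^{-1/4}\mu_{ijk}/p_{jk}\le1,\qquad Q_{ik}=\sum_{j:(i,j)\in A}z_{ijk}^2\delta_{jk}.$$

Fix a retained triple and condition on $\delta_{jk}=1$. By (9), (12) and Cauchy–Schwarz,
$$\mathbb E\,(U'V'^\top)_{ij}\le\frac1{32}\Big(1+6\sum_{k'}q_{ijk'}\mu_{ijk'}+K^{-1/2}\sum_{k'}q_{ijk'}\Big)\le\frac14 .$$
Similarly, $\mathbb E\,Q_{ik}\le1+\sum_{j'}\mu_{ij'k}^2\le2$. By Markov's inequality, with conditional probability at least $1/2$ we have both $(U'V'^\top)_{ij}\le1$ and $Q_{ik}\le8$.

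Let $A'=\{e\in A:(U'V'^\top)_e\le1\}$ and
$$r'_{ik}=\Big(\sum_{j:(i,j)\in A'}T_{ij}(U'_{ik}V'_{jk})^2\Big)^{1/2}.$$
For $i\in I_k$, Cauchy–Schwarz gives
$$r'_{ik}\ge\frac{\mathbf 1[Q_{ik}\le8]}{\sqrt8}\sum_{j:(i,j)\in A'}\sqrt{T_{ij}}\,U'_{ik}V'_{jk}\,z_{ijk}.$$
Taking expectations,
$$\mathbb E\sum_{i,k}r'_{ik}\ge\frac1{\sqrt8}\sum_{\text{retained}}\frac{p_{jk}}2\cdot\frac{\sqrt{T_{ij}}\,q_{ijk}}{64}\cdot z_{ijk}=\frac{K^{-1/4}W}{128\sqrt8}.$$

Fix a realization of $V'$ attaining at least this value, and restrict the sample to $A'$. If $0\le U''\le U'$, then $(U'',V')\in\mathcal F_+$ and its product is not clipped on $A'$. Choose $U''_{ik}=U'_{ik}$ when $\sum_{j:(i,j)\in A'}Z_{ij}V'_{jk}>0$, and $U''_{ik}=0$ otherwise. By (F1),
$$T\hat R_S(\mathcal X(\mathcal F_+))\ge\sum_{i,k}r'_{ik}/\sqrt8.$$
This proves the first claim. The second follows from (2). □

### 6.2 The Gain Under $L_1$ and $L_\infty$ Constraints

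The exponent $1/4$ is attained by the class of [1].

**Theorem 7.** *Let $\mathcal F$ be given by (1), with $1\le B\le\sqrt K$. On every sample,*
$$\hat R_S(\mathcal X(\mathcal F_+))\le C\ln(2T)\sqrt{\frac{(MK+NB)\ln(2K)}{T}}.$$
*If $m\le\min\{B^2,M\}$ is a power of two and $S$ is spread evenly over $[N]\times[m]$, then*
$$\hat R_S(\mathcal X(\mathcal F))\ge\sqrt{\frac{Nm}{2T}}.$$

*Proof.* Let $(U,V)\in\mathcal F_+$ and $0<\epsilon\le1/2$. Round $V$ down to multiples of $\epsilon$, which changes each entry of the product by at most $\epsilon$. Then replace each row of $U$ by the average of $s=\lceil B/\epsilon^2\rceil$ independent vectors, each equal to zero or to a standard basis vector and having mean $U_{i,:}$.

An entry $x$ becomes a variable $\tilde x\ge0$ with mean $x$. By non-negativity, its variance is at most $Bx/s\le\epsilon^2x$. Also,
$$|\mathrm{cl}\,\tilde x-\mathrm{cl}\,x|\le|\tilde x-x|/\max\{1,x\}.$$
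So the mean squared error after clipping is at most $\epsilon^2$. Counting the possible outcomes gives
$$\ln\mathcal N(2\epsilon)\le MK\ln(1+B/\epsilon)+Ns\ln(K+1)\le C(MK+NB)\epsilon^{-2}\ln(2K).$$
The first claim follows from (F3).

For the second, let $W$ be a Hadamard matrix of order $m$. Put $BW$ in the upper left corner of $V$ and zeros elsewhere. For $x\in[-1,1]^m$, the vector $u=W^\top x/(Bm)$ satisfies $BWu=x$ and $\|u\|_1\le\sqrt m/B\le1$. Thus $\mathcal X(\mathcal F)$ realizes every sign pattern on $[N]\times[m]$, and (F1) applies. □

Take $K$ a power of four, $B=\sqrt K$, $M=m=K$ and $N=K^{3/2}$. Up to logarithms, the two bounds are $\sqrt{K^2/T}$ and $\sqrt{K^{5/2}/T}$. Their ratio is $K^{1/4}$, which corresponds to a factor $\sqrt K$ in the sample size.

Frobenius constraints behave differently. With $m$ as in (8), any matrix with entries in $[0,1]$ supported on $[N]\times[m]$ has a non-negative factorization in which $V$ is an identity block. This factorization satisfies $\|U\|_F\|V\|_F\le m\sqrt N\le\tau$. On a sample spread evenly over those entries, (F1) gives
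$$\hat R_S(\mathcal X(\mathcal F_+))\ge\sqrt{Nm/(8T)}.$$
By (2) and (8), this matches the worst-case complexity of the signed class up to logarithms.

## 7. Conclusion

We have characterized the Rademacher complexity and the minimax excess absolute loss of matrix factorization under all monotone constraints, up to logarithmic factors. One learner attains these rates for every constraint. Non-negativity can reduce the complexity by a factor $K^{1/4}$, and this exponent is exact.

It remains to find the best power of the logarithm in (2), to obtain a matching characterization of fast rates for the squared loss, and to decide which monotone families can be learned at these rates in polynomial time.
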